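# Sharp Convergence Rates for the Majorizing-Functions Interior Point Method without Uniqueness of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Pierro's majorizing-functions method extends the EM algorithm to sums of strictly convex, continuously differentiable functions of linear forms on the nonnegative orthant. His convergence theorem requires a unique solution and gives no rate. Assuming instead that the solution set is nonempty and bounded, we bound the number of iterations needed to come within a given distance of that set. The bound is an explicit integral of a smoothness modulus and a growth modulus, both of which always exist. It is attained, up to the constants in it, for every pair of moduli.

We then assume that each term has a positive second derivative, with a Hölder remainder, at its optimal argument, and that the optimal projections are positive. In this case the whole sequence converges to a solution of maximal support. Either the convergence is geometric, or the residual has a finite expansion in iterated logarithms whose coefficients do not depend on the starting point.

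**Keywords:** Maximum Likelihood, Regularization, Majorizing Functions, Convergence Rates, Degenerate Solutions.

## 1 Introduction

The Expectation Maximization (EM) iteration for emission tomography [14] can be derived without reference to missing data. Jensen's inequality bounds the negative log-likelihood by a function of separated variables that touches it at the current point, and the next point minimizes this bound. De Pierro used this derivation first to accommodate a penalty [5], and then [6] to treat the general problem

$$\min_{x\ge 0}\ G(x)=\langle b,x\rangle+\sum_{i=1}^m g_i(\langle a_i,x\rangle)+\sum_{l=1}^p\hat g_l(\langle s_l,x\rangle),\qquad x\in\mathbb R^n. \tag{1}$$

He takes $b=0$. We allow a linear term because it represents $\ell_1$ penalties and rays with no counts. Let $A$ and $S$ be the matrices with rows $a_i$ and $s_l$. The following assumptions hold throughout.

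**(A1)** $A$ is nonnegative and has no zero row or column. $S$ has no zero row, and $p=0$ is allowed.

**(A2)** Each $\hat g_l$ is strictly convex and $C^1$ on $\mathbb R$. Each $g_i$ is strictly convex and $C^1$ on $(0,\infty)$, with $g_i(0)=g_i(0^+)\le+\infty$.

**(A3)** The solution set $X^*$ of (1) is nonempty and bounded.

The Poisson, Hellinger and $\chi^2$ discrepancies are examples of $g_i$. The functions $t^2$, $\log\cosh t$ and $|t|^\mu$ with $\mu>1$ are examples of $\hat g_l$.

Theorem 6 of [6] states that the method converges when $X^*$ is a single point, under additional boundary and continuity conditions. Its proof is by compactness and gives no rate.

More is known for particular or related iterations. Unregularized EM and its least squares counterpart converge without uniqueness, by entropy inequalities that depend on their special form [4, 7, 17]. Tseng, Bomze and Schachinger [16] obtain sublinear rates for a first-order interior method on quadratic objectives. Adly et al. [1] analyze variable Bregman majorants under the Kurdyka–Łojasiewicz property. For entropic gradient steps, Azizian et al. [2] give local rates at boundary solutions, and Chen and So [3] prove convergence for subanalytic objectives, with a linear rate under strict complementarity and further regularity.

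Exact rates at degenerate solutions are available in special cases. Nakagawa et al. [12] study a second order truncation of the Arimoto–Blahut iteration, and Holmes [9] treats Tyler and Sinkhorn iterations with two blocks. We know of no rate covering the whole class (A1)–(A3).

We improve De Pierro's theorem in two ways.

The first needs only (A1)–(A3). Let $\omega$ be a modulus of continuity for the derivatives of the terms, and let $\psi$ bound their growth from below at the optimum. Theorem 5 shows that, after an initial phase,

$$O\left(\int_{\varepsilon/2}^1\frac{dt}{t\,\omega^{-1}(c\,\psi(t)/t)}\right)$$

iterations bring $x^k$ within $O(\varepsilon)$ of $X^*$. Proposition 7 gives a lower bound of the same form for every pair $(\omega,\psi)$. Combining smoothness with growth is familiar for Euclidean methods [13], and so is the use of Hoffman's bound for objectives of this form [11]. The difficulty here is that small coordinates move slowly. We handle it by comparing $x^k$ with a solution in the box $0\le u\le 2x^k$.

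The second improvement needs condition (H) of Section 4, a second order condition imposed at the optimal arguments only. Theorem 12 then shows that $x^k$ converges to a solution of maximal support. If no solution is strictly complementary, it gives the exact order of every degenerate coordinate as a product of powers of $k$, $\log k$, $\log\log k$, and so on. The exponents come from a hierarchy of maximum margin problems. This hierarchy was introduced by Soudry et al. [15, Theorem 13] for gradient descent on separable data; we show that it also governs De Pierro's method.

Section 2 recalls the algorithm, Section 3 treats the general case, and Section 4 gives the exact asymptotics. Section 5 indicates what remains unproved.

## 2 The Algorithm

Let $E$ be the matrix obtained by placing $A$ above $S$. Let $f_r$ be the function attached to row $r$, and write $z=Ex$.

For a row of $S$, fix positive weights $\lambda_{rj}$, defined for $E_{rj}\ne0$, with $\sum_j\lambda_{rj}=1$. For a row of $A$ and $x>0$, put $\lambda_{rj}=E_{rj}x_j/z_r$. Sums involving $\lambda_{rj}$ always omit the terms with $E_{rj}=0$. The majorizing function of [6] is $\Phi(u,x)=\sum_j\Phi_j(u_j,x)$, where

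$$\Phi_j(t,x)=b_jt+\sum_r\lambda_{rj}\,f_r\Big(z_r+\frac{E_{rj}}{\lambda_{rj}}(t-x_j)\Big). \tag{2}$$

We write its derivative in terms of the relative step $\theta>-1$:

$$\varphi_j(\theta,x):=\Phi_j'\big((1+\theta)x_j,x\big)=b_j+\sum_rE_{rj}f_r'(z_r+\pi_{rj}\theta),\qquad \pi_{rj}=\frac{E_{rj}x_j}{\lambda_{rj}}. \tag{3}$$

For rows of $A$ we have $\pi_{rj}=z_r$. Thus all $\pi_{rj}$ are bounded when $x$ is bounded.

**Proposition 1.** Let $x>0$. Then $G(u)\le\Phi(u,x)$ for $u\ge0$, with equality at $u=x$, and $\varphi_j(0,x)=\nabla_jG(x)$. The function $\Phi(\cdot,x)$ has exactly one minimizer on the orthant.

**Proof.** The inequality is Jensen's, applied to each row, and the equalities follow by substitution. By (A3), the closed convex function $G$ has compact level sets on the orthant. Hence so does $\Phi(\cdot,x)$, which is strictly convex by (A1) and (A2). ■

**The Algorithm [6].** Fix $x^0>0$ and $0<\beta<1$. For $k=0,1,\dots$, set

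$$\tilde x^k=\arg\min_{u\ge0}\Phi(u,x^k),\qquad x_j^{k+1}=\begin{cases}\tilde x_j^k&\text{if }\tilde x_j^k>0,\\ \beta x_j^k&\text{if }\tilde x_j^k=0.\end{cases} \tag{4}$$

We write $z^k=Ex^k$, $G^*=\min G$ and $\Delta_k=G(x^k)-G^*$. Norms are Euclidean.

## 3 Convergence Results

Let $\delta_j^k=\Phi_j(x_j^k,x^k)-\Phi_j(\tilde x_j^k,x^k)\ge0$.

**Lemma 2.** The sequences $x^k$ and $\tilde x^k$ are bounded, $\tilde x^k-x^k\to0$, and

$$\Delta_k-\Delta_{k+1}\ge(1-\beta)\sum_j\delta_j^k. \tag{5}$$

**Proof.** The point $x_j^{k+1}$ equals either $\tilde x_j^k$ or $\beta x_j^k+(1-\beta)\tilde x_j^k$. Convexity of $\Phi_j$ and Proposition 1 therefore give (5). Both sequences lie in $\{G\le G(x^0)\}$, and $\delta_j^k\to0$.

Suppose that along a subsequence $x^k$ converges, $\tilde x_j^k-x_j^k$ has a nonzero limit, and all the weights converge. Let $\tilde z_r^k$ be the argument of $f_r$ in (2) at $t=\tilde x_j^k$. The value of $\Phi_j$ at the midpoint of $x_j^k$ and $\tilde x_j^k$ is at least its minimum, so

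$$\delta_j^k\ge\sum_r\lambda_{rj}\Big[f_r(z_r^k)+f_r(\tilde z_r^k)-2f_r\Big(\frac{z_r^k+\tilde z_r^k}{2}\Big)\Big].$$

All the brackets are nonnegative. If some $\lambda_{rj}$ had a positive limit, then $z_r^k$ and $\tilde z_r^k$ would have distinct finite limits, and strict convexity would contradict $\delta_j^k\to0$.

Hence all the weights in column $j$ tend to zero. This means that column $j$ of $S$ vanishes and $x_j^k\to0$. Then $\tilde x_j^k$ has a positive limit, and $\tilde z_i^k\to+\infty$ whenever $a_{ij}>0$. Passing to the limit in $\Phi_j'(\tilde x_j^k,x^k)=0$ gives $b_j+\sum_ia_{ij}g_i'(+\infty)=0$. So $\nabla_jG<0$ throughout the positive orthant, contradicting the boundedness of the level sets. ■

The next proof counts faces, as in [10] and [6], but applies the count to $z^k$ instead of $x^k$.

**Proposition 3.** The sequence $z^k$ converges to a point $z^*$, and $\operatorname{dist}(x^k,X^*)\to0$. Each $f_r'(z_r^*)$, taken one-sided if necessary, is finite, and $\gamma=\lim\nabla G(x^k)$ is nonnegative. Put

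$$N=\{j:\gamma_j>0\},\qquad J_r(t)=f_r(t)-f_r(z_r^*)-f_r'(z_r^*)(t-z_r^*).$$

Then, for $u\ge0$,

$$G(u)-G^*=\langle\gamma,u\rangle+\sum_rJ_r((Eu)_r),\qquad X^*=\{u\ge0:\ Eu=z^*,\ u_N=0\}. \tag{6}$$

Moreover, $x_N^k\to0$ geometrically.

**Proof.** Let $\hat x$ be a limit point, and suppose $\hat x_j>0$. Along the corresponding subsequence, Lemma 2 gives $\theta^k=\tilde x_j^k/x_j^k-1\to0$, and eventually $\varphi_j(\theta^k,x^k)=0$. Since $\langle a_i,\hat x\rangle>0$ whenever $a_{ij}>0$, we may pass to the limit in (3). We obtain

$$\nabla_jG(\hat x)=0\quad\text{whenever }\hat x_j>0. \tag{7}$$

Thus $\hat x$ minimizes $G$ on the face determined by its support. By strict convexity of the $f_r$, the support determines $E\hat x$. The bounded sequence $z^k$ therefore has finitely many limit points. Its increments tend to zero, so it converges.

It follows that $\nabla_jG(x^k)\to\gamma_j\in[-\infty,\infty)$. If $\gamma_j<0$, then $x_j^k$ is eventually increasing. Every limit point then has $\hat x_j>0$, contradicting (7). Hence $\gamma\ge0$, and since $A$ has no zero row, every $f_r'(z_r^*)$ is finite.

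By (7), $\langle\gamma,\hat x\rangle=0$. Therefore $G(u)-G(\hat x)=\langle\gamma,u\rangle+\sum_rJ_r((Eu)_r)\ge0$. This proves that every limit point is a solution, and it gives (6).

Finally let $j\in N$. By continuity there is $\theta_0\in(0,1)$ with $\varphi_j(-\theta_0,x^k)>0$ for large $k$. Then $x_j^{k+1}\le\max\{1-\theta_0,\beta\}\,x_j^k$. ■

When $X^*$ is a single point, Proposition 3 gives Theorem 6 of [6]. We now make it quantitative.

Let $\omega$ and $\psi$ be increasing bijections of $[0,\infty)$, with $\omega$ concave and $\psi$ convex. We call the pair *admissible* if, for each $r$ and all $t,t'$ in the domain of $f_r$ sufficiently close to $z_r^*$,

$$|f_r'(t)-f_r'(t')|\le\omega(|t-t'|),\qquad J_r(t)\ge\psi(|t-z_r^*|). \tag{8}$$

An admissible pair always exists. For $\omega$, add $t$ to a concave modulus of continuity of the derivatives. For small $t$, take $\psi'(t)$ to be the least of the numbers $|f_r'(z_r^*\pm t)-f_r'(z_r^*)|$ that are defined, and continue $\psi$ linearly. Every admissible pair satisfies

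$$\psi(t)\le t\,\omega(t)\quad\text{for small }t. \tag{9}$$

Fix such a pair and put $\rho_k=\psi^{-1}(\Delta_k)$. Then $\rho_k$ decreases to zero, and $\Delta_k=o(\rho_k)$ by (9).

We use Hoffman's theorem [8] in the following form. For a system of linear equations and inequalities with a fixed matrix, there is a constant $H$ such that, for every right-hand side making the system solvable, the distance from any point to the solution set is at most $H$ times its largest constraint violation.

**Lemma 4.** There is a constant $H$, depending only on $E$, such that the following holds for all large $k$. First, $\operatorname{dist}(x^k,X^*)\le H\rho_k$. Second, suppose that $\Delta_k>0$ and that $\bar\theta\in(0,1)$ satisfies

$$|\varphi_j(\theta,x^k)-\varphi_j(0,x^k)|\le\frac{\Delta_k}{2nH\rho_k}\quad\text{for all }j\text{ and }|\theta|\le\bar\theta. \tag{10}$$

Then

$$\Delta_k-\Delta_{k+1}\ge\frac{1-\beta}{2n}\,\bar\theta\,\Delta_k. \tag{11}$$

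**Proof.** For large $k$ the system

$$Eu=z^*,\qquad u_N=0,\qquad 0\le u\le2x^k \tag{12}$$

is solvable. Otherwise a subsequence of exceptional iterates would converge to some $\hat x\in X^*$, and $\hat x$ would solve (12) far enough along that subsequence.

The point $x^k$ satisfies the inequalities in (12). By (6) and (8), for large $k$ we have $|z_r^k-z_r^*|\le\rho_k$, and $x_j^k\le\Delta_k/\gamma_j\le\rho_k$ for $j\in N$. Take $H$ to be the largest of the Hoffman constants over the possible sets $N$. Then (12) has a solution $u\in X^*$ with $\|x^k-u\|\le H\rho_k$. The box constraint also gives $|x_j^k-u_j|\le x_j^k$ for every $j$.

By convexity, $\Delta_k\le\langle\nabla G(x^k),x^k-u\rangle$. Hence there is an index $j$ for which $\Gamma=|\nabla_jG(x^k)|$ satisfies $\Gamma|x_j^k-u_j|\ge\Delta_k/n$. For this index,

$$\Gamma x_j^k\ge\frac{\Delta_k}{n},\qquad \Gamma\ge\frac{\Delta_k}{nH\rho_k}.$$

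By (10), $\varphi_j(\theta,x^k)$ keeps its sign and has absolute value at least $\Gamma/2$ for $|\theta|\le\bar\theta$. Moving $x_j^k$ by $\bar\theta x_j^k$ in the descent direction shows that $\delta_j^k\ge\Gamma x_j^k\bar\theta/2$. Now (5) gives (11). ■

**Theorem 5.** Assume (A1)–(A3), and let $(\omega,\psi)$ be admissible. There are constants $c,C>0$ and an index $k_0$ such that, for every $0<\varepsilon<1$,

$$G(x^k)-G^*\le\psi(\varepsilon)\quad\text{and}\quad\operatorname{dist}(x^k,X^*)\le H\varepsilon$$

whenever

$$k\ge k_0+C\int_{\varepsilon/2}^1\frac{dt}{t\,\omega^{-1}(c\,\psi(t)/t)}. \tag{13}$$

The constants $c$ and $C$ depend only on $E$, the fixed weights, $\beta$ and $\max_{u\in X^*}\|u\|$. The index $k_0$ may also depend on the functions, the moduli and $x^0$.

**Proof.** By (3), (8) and the concavity of $\omega$,

$$|\varphi_j(\theta,x^k)-\varphi_j(0,x^k)|\le K\omega(|\theta|)$$

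for large $k$ and small $|\theta|$, where $K$ depends only on the quantities listed. Put $c=1/(4nHK)$. The number $\bar\theta=\omega^{-1}(2c\Delta_k/\rho_k)$ tends to zero, so it satisfies (10) for large $k$. Choose $k_0$ so that $\rho_{k_0}\le1$ and Lemma 4 applies with this $\bar\theta$ for $k\ge k_0$.

Fix $t>0$ and consider the indices $k\ge k_0$ with $t<\rho_k\le2t$. They are consecutive, and for each of them $U_k=\Delta_k/\psi(t)>1$. Since $\omega^{-1}$ is convex and vanishes at zero,

$$\bar\theta\ge\omega^{-1}\big(U_k\,c\,\psi(t)/t\big)\ge U_k\,\omega^{-1}\big(c\,\psi(t)/t\big).$$

Thus (11) gives

$$U_k-U_{k+1}\ge\vartheta(t)\,U_k^2,\qquad \vartheta(t)=\frac{1-\beta}{2n}\,\omega^{-1}\big(c\,\psi(t)/t\big).$$

If there is any such index, this inequality forces $\vartheta(t)\le1$. From one such index to the next, $1/U_k\in(0,1)$ increases by at least $\vartheta(t)$. Their number is therefore at most

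$$\frac2{\vartheta(t)}\le\frac2{\log2}\int_{t/2}^t\frac{dt'}{t'\,\vartheta(t')},$$

where we used that $\psi(t)/t$ is nondecreasing. Summing over the values $t=2^i\varepsilon<1$, $i\ge0$, bounds the number of indices $k\ge k_0$ with $\rho_k>\varepsilon$ by the last term of (13). ■

**Corollary 6.** Suppose (8) holds with $\omega(t)=C_1t^\nu$ and $\psi(t)=c_1t^\sigma$, where $0<\nu\le1$ and $\sigma\ge1+\nu$. Then

$$\operatorname{dist}(x^k,X^*)=O\big(k^{-\nu/(\sigma-1)}\big),\qquad \Delta_k=O\big(k^{-\nu\sigma/(\sigma-1)}\big).$$

Suppose also that $\nu\sigma>\sigma-1$ and that, for every row $i$ of $A$, $z_i^*>0$ and $g_i$ is strongly convex near $z_i^*$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, so $x^k$ converges to a solution.

**Proof.** The integral in (13) is $O(\varepsilon^{-(\sigma-1)/\nu})$, which gives the rates.

For the second statement, Proposition 3 takes care of $j\in N$. Let $j\notin N$. For large $k$, the function $\varphi_j(\cdot,x^k)$ is strongly increasing on a fixed neighborhood of zero, uniformly in $k$, and $\varphi_j(0,x^k)\to0$. Its zero therefore tends to zero, and integration gives $|x_j^{k+1}-x_j^k|^2=O(\delta_j^k)$. By (5) and the Cauchy–Schwarz inequality,

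$$\sum_{k=K}^{2K-1}|x_j^{k+1}-x_j^k|=O\big(\sqrt{K\Delta_K}\big).$$

This is summable over $K=2^i$. ■

The next result shows that only the constants in (13) can be improved. Note that multiplying $\omega$ by a constant merely changes $c$.

**Proposition 7.** Let $\omega$ be a concave and $\psi$ a convex increasing bijection of $[0,\infty)$, satisfying (9). There is a problem (1) with $n=2$ and a unique solution $x^*$, for which $(32\omega,\psi)$ is admissible, with the following property. For every $x^0>0$ there is $k_0$ such that $\|x^k-x^*\|\le\varepsilon<1/4$ implies

$$k\ge\frac12\int_{4\varepsilon}^1\frac{dt}{t\,\omega^{-1}(\psi(t)/t)}-k_0.$$

**Proof.** Let $\chi(t)=\psi(t)/t$ and $\chi(0)=0$. This function is continuous. It is strictly increasing, since otherwise $\psi$ would be linear near zero, contrary to (9). Take $b=0$, $A=(1\ \ 1)$, $S=(1\ \ 0)$, and

$$g'(1+t)=2\operatorname{sign}(t)\,\omega(|t|),\qquad \hat g'(t)=2\operatorname{sign}(t)\,\chi(2|t|).$$

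The solution is $x^*=(0,1)$. The growth condition in (8) holds because $\int_0^t2\omega\ge t\omega(t)$ and $\int_0^{2t}\chi\ge t\chi(t)$.

For almost every small $t$ we have $\chi'(t)\le\psi(2t)/t^2\le4\omega(t)/t$. This gives $\chi(t+h)-\chi(t)\le4\omega(h)$ when $h\le t$. When $h>t$, the same bound follows from $\chi(t+h)\le\omega(2h)$. Hence both derivatives have modulus $32\omega$ near their optimal arguments.

Put $z=x_1^k+x_2^k$. Both minimizers in (4) are positive, and (3) gives

$$x_2^{k+1}=x_2^k/z<1,\qquad z\,x_1^{k+1}/x_1^k=1-\omega^{-1}\big(\chi(2x_1^{k+1})\big).$$

The ratio $\varrho_k=x_1^k/x_2^k$ therefore satisfies

$$1>\frac{\varrho_{k+1}}{\varrho_k}\ge1-\omega^{-1}\big(\chi(2\varrho_{k+1})\big).$$

Since $\varrho_k\to0$, for large $k$ we obtain

$$\int_{2\varrho_{k+1}}^{2\varrho_k}\frac{dt}{t\,\omega^{-1}(\chi(t))}\le\frac{\log(\varrho_k/\varrho_{k+1})}{\omega^{-1}(\chi(2\varrho_{k+1}))}\le2.$$

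Sum these inequalities and use $\varrho_k\le2\|x^k-x^*\|$, which holds for large $k$. The finitely many earlier indices are absorbed in $k_0$. ■

## 4 Asymptotic Results

In this section we add the following condition.

**(H)** There are $\alpha\in(0,1]$ and $D_r>0$ such that, as $t\to z_r^*$,

$$f_r'(t)=f_r'(z_r^*)+D_r(t-z_r^*)+O(|t-z_r^*|^{1+\alpha}).$$

Moreover, the numbers $h_j=\sum_{i=1}^ma_{ij}z_i^*D_i$ are positive for $j\notin N$.

No second derivative is required away from $z_r^*$. The condition on $h_j$ holds if $z_i^*>0$ for all rows of $A$. By Proposition 3, this is automatic when $g_i'(0^+)=-\infty$. In particular, (H) holds for the Poisson and Hellinger discrepancies with positive data, with a quadratic or $\log\cosh$ penalty or with none.

From now on, $c$ and $C$ denote positive constants that may change from line to line. With $D=\operatorname{diag}(D_r)$, let $v_j$ be column $j$ of $D^{1/2}E$, and put

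$$y^k=D^{1/2}(z^k-z^*),\qquad w_j=v_j/h_j\quad(j\notin N).$$

Let $B_0$ be the set of indices that are positive in some solution. By (6), the solutions with support $B_0$ form the relative interior of $X^*$. Let $T_1$ be the complement of $B_0\cup N$. Thus $T_1$ is empty exactly when a strictly complementary solution exists.

For $q=1,2,\dots$, let $P_q$ be the orthogonal projection onto $\{w_j:j\in B_0\cup\dots\cup B_{q-1}\}^\perp$. If $T_q\neq\emptyset$, define, following [15],

$$\eta_q=\arg\min\Big\{\tfrac12\|\eta\|^2:\ \langle P_qw_j,\eta\rangle\ge1\ \text{ for }j\in T_q\Big\}. \tag{14}$$

A multiplier of (14) is a vector $u\ge0$, vanishing on the inactive constraints, with $\eta_q=\sum_{j\in T_q}u_jP_qw_j$. Let $B_q$ be the set of indices that are positive in some multiplier. By averaging, some multiplier has support $B_q$. Let $T_{q+1}$ consist of the active indices outside $B_q$. The *depth* $d$ is the first integer with $T_{d+1}=\emptyset$.

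**Lemma 8.** The construction is well defined, $\eta_q\ne0$, and $d\le|T_1|$. For $1\le q\le d$ and $\xi\ge0$,

$$\Big\|\sum_{j\in T_q}\xi_jP_qw_j\Big\|\ge c\sum_{j\in T_q}\xi_j. \tag{15}$$

**Proof.** We use induction on $q$. Suppose the sum on the left vanishes for some nonzero $\xi\ge0$.

If $q=1$, there is a relation $\sum_{T_1}\xi_jw_j+\sum_{B_0}\xi_jw_j=0$, with real coefficients on $B_0$. Adding a small positive multiple of $(\xi_j/h_j)$ to a solution with support $B_0$ gives, by (6), a solution with larger support. This is impossible.

If $q>1$, there is a relation $\sum_{T_q}\xi_jP_{q-1}w_j+\sum_{B_{q-1}}\xi_jP_{q-1}w_j=0$. Adding a small positive multiple of $\xi$ to a multiplier with support $B_{q-1}$ gives a multiplier with larger support, which is also impossible.

Compactness now gives (15). So the origin is outside the convex hull of the $P_qw_j$, $j\in T_q$, and (14) is feasible. Its solution is nonzero, hence $B_q\ne\emptyset$ and $|T_{q+1}|<|T_q|$. ■

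Let $\kappa_j=\sum_rD_rE_{rj}^2/\lambda_{rj}$, where the sum is over the rows of $S$.

**Lemma 9.** We have $\Delta_k=O(k^{-2})$ and $y^k=O(k^{-1})$. For $j\notin N$ and large $k$, $x_j^{k+1}=(1+\theta_j^k)x_j^k$, where $\theta_j^k=O(\|y^k\|)$ and

$$(h_j+\kappa_jx_j^k)\,\theta_j^k=-\langle v_j,y^k\rangle+O(\|y^k\|^{1+\alpha}). \tag{16}$$

**Proof.** Substituting (H) in (3) gives, for every $j$,

$$\varphi_j(\theta,x^k)=\gamma_j+\langle v_j,y^k\rangle+(h_j+\kappa_jx_j^k)\theta+O\big((\|y^k\|+|\theta|)^{1+\alpha}\big). \tag{17}$$

Let $j\notin N$ and $K>\|v_j\|/h_j$. For large $k$, (17) is nonpositive at $\theta=-K\|y^k\|$ and nonnegative at $\theta=K\|y^k\|$. Its zero lies between these points, which proves (16).

By (H) we may take $\psi(t)=ct^2$. Then $\|y^k\|\le C\sqrt{\Delta_k}$, and $\Delta_k/\rho_k$ is a constant multiple of $\sqrt{\Delta_k}$. By (17), condition (10) holds for large $k$ when $\bar\theta$ is a sufficiently small multiple of $\sqrt{\Delta_k}$. Hence $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{3/2}$. As long as $\Delta_k$ is positive, $\Delta_k^{-1/2}$ therefore increases by at least $c/2$ at each step. ■

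**Proposition 10.** The sequence $x^k$ converges to a solution $x^\infty$ with support $B_0$. If $T_1=\emptyset$, the convergence is geometric. In all cases,

$$x_{T_1}^k=O(k^{-1}),\qquad y^k=\sum_{j\in T_1}h_jx_j^k\,P_1w_j+O(k^{-1-\alpha}). \tag{18}$$

**Proof.** For $u\in X^*$ we use a weighted variant of the entropy function of [4, 17]:

$$W_u(x)=\sum_{j\notin N}\Big[h_j(x_j-u_j\log x_j)+\frac{\kappa_j}2(x_j-u_j)^2\Big].$$

By Lemma 9,

$$\begin{aligned}W_u(x^{k+1})-W_u(x^k)&=\sum_{j\notin N}(x_j^k-u_j)(h_j+\kappa_jx_j^k)\theta_j^k+O(k^{-2})\\&=-\Big\langle y^k-\sum_{j\in N}x_j^kv_j,\ y^k\Big\rangle+O(k^{-1-\alpha})=O(k^{-1-\alpha}).\end{aligned}$$

So $W_u(x^k)$ has a finite limit. Each summand of $W_u$ has its unique minimum at $x_j=u_j$, and tends to infinity as $x_j\to0$ if $u_j>0$. Choosing $u$ with support $B_0$ shows that the coordinates in $B_0$ stay away from zero. Choosing $u$ to be a limit point shows that $W_u(x^k)$ tends to its minimum, and hence that $x^k\to u=:x^\infty$.

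Since $y^k=\sum_j(x_j^k-x_j^\infty)v_j$, we have

$$P_1y^k=\sum_{j\in T_1}h_jx_j^kP_1w_j+O(\|x_N^k\|). \tag{19}$$

By (15), $\|x_{T_1}^k\|\le C(\|y^k\|+\|x_N^k\|)=O(k^{-1})$. With $Q=I-P_1$, equation (16) now gives

$$Qy^{k+1}=(I-M_k)Qy^k+O\big(\|y^k\|^{1+\alpha}+\|x_N^k\|\big),\qquad M_k=\sum_{j\in B_0}\frac{x_j^k\,v_jv_j^{\,t}}{h_j+\kappa_jx_j^k}.$$

The limit $M$ of $M_k$ is positive definite on the range of $Q$. The Cauchy–Schwarz inequality, applied to each row of $E$, gives

$$\Big\|\sum_{j\in B_0}\xi_jv_j\Big\|^2\le\sum_{j\in B_0}\Big(\frac{h_j}{x_j^\infty}+\kappa_j\Big)\xi_j^2$$

for all real $\xi_j$. Thus $\|M\|\le1$. For some $\vartheta<1$ and all large $k$, it follows that

$$\|Qy^{k+1}\|\le\vartheta\|Qy^k\|+C\big(\|y^k\|^{1+\alpha}+\|x_N^k\|\big). \tag{20}$$

Hence $Qy^k=O(k^{-1-\alpha})$, which together with (19) proves (18).

If $T_1=\emptyset$, then $\|y^k\|\le\|Qy^k\|+C\|x_N^k\|$. Inequality (20) then makes $y^k$ decay geometrically, and by (16) so do the steps. ■

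Put $\ell_1(t)=t$, $\ell_{q+1}=\log\ell_q$ and $L_q=\ell_1\ell_2\cdots\ell_q$, so that $\ell_{q+1}'=1/L_q$. The next lemma shows that passing to logarithmic time moves the dynamics one level down the hierarchy.

**Lemma 11.** Let $1\le q\le d$ and $\alpha>0$. Let $\xi_j(t)$, $j\in T_q$, be positive and locally Lipschitz for large $t$. Suppose that, almost everywhere,

$$(\log\xi_j)'=-\langle w_j,y(t)\rangle+O(t^{-1-\alpha}),\qquad y(t)=\sum_{j\in T_q}\xi_j(t)P_qw_j. \tag{21}$$

Then, with $\bar d=d-q+1$ and some $\epsilon\in(0,1]$,

$$y(t)=\sum_{i=1}^{\bar d}\frac{\eta_{q+i-1}}{L_i(t)}+O\Big(\frac1{L_{\bar d}(t)\,\ell_{\bar d}(t)^\epsilon}\Big).$$

**Proof.** We use downward induction on $q$, and write $\bar w_j=P_qw_j$.

Let $\Sigma=\sum_j\xi_j$. Then $\Sigma'=-\|y\|^2+O(\Sigma t^{-1-\alpha})$, so (15) gives $(1/\Sigma)'\ge c-Ct^{-1-\alpha}/\Sigma$. The integrating factor of this inequality is bounded above and away from zero. Hence $\Sigma=O(1/t)$.

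Set

$$\tau=\log t,\qquad \zeta_j(\tau)=t\,\xi_j(t),\qquad \bar y(\tau)=t\,y(t)-\eta_q,\qquad \bar\gamma_j=\langle\bar w_j,\eta_q\rangle-1\ge0.$$

The $\zeta_j$ are bounded. With primes now denoting derivatives in $\tau$,

$$(\log\zeta_j)'=-\bar\gamma_j-\langle\bar w_j,\bar y\rangle+O(e^{-\alpha\tau}). \tag{22}$$

Take a multiplier $u$ with support $B_q$, and let $W=\sum_j(\zeta_j-u_j\log\zeta_j)$. Since $\sum_j(\zeta_j-u_j)\bar w_j=\bar y$ and $\sum_ju_j\bar\gamma_j=0$,

$$W'=-\sum_j\bar\gamma_j\zeta_j-\|\bar y\|^2+O(e^{-\alpha\tau}).$$

Thus $W$ is bounded above, so $\zeta_j\ge c$ for $j\in B_q$. It is also bounded below, so $\int\|\bar y\|^2d\tau<\infty$. As $\bar y$ is Lipschitz, $\bar y\to0$. By (22), every $\zeta_j$ with $\bar\gamma_j>0$ then decays exponentially.

Let $\Pi=P_q-P_{q+1}$, the projection onto the span of the $\bar w_j$, $j\in B_q$. Define

$$F=\|\Pi\bar y\|,\qquad Z=\sum_{j\in T_{q+1}}\zeta_j,\qquad \tilde y=\sum_{j\in T_{q+1}}\zeta_jP_{q+1}w_j.$$

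Because $P_{q+1}\eta_q=0$, we have

$$\bar y=\Pi\bar y+\tilde y+O(e^{-c\tau}). \tag{23}$$

By (15), $cZ\le\|\tilde y\|\le CZ$, so $Z\to0$. From (22) and (23),

$$(\Pi\bar y)'=-\sum_{j\in B_q}\zeta_j\langle\bar w_j,\Pi\bar y\rangle\bar w_j+O\big(Z(F+Z)+e^{-c\tau}\big),$$

$$Z'=-\|\tilde y\|^2+O(ZF+e^{-c\tau}).$$

For large $\tau$ these give

$$F'\le-cF+CZ^2+Ce^{-c\tau},\qquad Z'\le-cZ^2+CZF+Ce^{-c\tau}. \tag{24}$$

If $q=d$, then $Z=0$. By (23) and (24), $\bar y=O(e^{-\epsilon\tau})=O(t^{-\epsilon})$, which is the assertion.

If $q<d$, put $U=Z+\epsilon_0F$ with $\epsilon_0>0$ small. Since $Z$ and $F$ tend to zero, (24) gives $U'\le-cU^2+Ce^{-c\tau}$ for large $\tau$. Comparison with $K/\tau$, for $K$ large, yields $U=O(1/\tau)$. The first inequality in (24) then gives $F=O(\tau^{-2})$, so $\bar y=\tilde y+O(\tau^{-2})$.

By (22), the functions $\zeta_j$, $j\in T_{q+1}$, now satisfy (21) at level $q+1$, with $\alpha=1$. Insert the resulting expansion of $\tilde y$ in

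$$y(t)=\frac{\eta_q+\tilde y(\log t)+O((\log t)^{-2})}{t}.$$

Since $tL_i(\log t)=L_{i+1}(t)$, the assertion follows. ■

**Theorem 12.** Assume (A1)–(A3) and (H). From every $x^0>0$, the sequence (4) converges to a point in the relative interior of $X^*$, and $x_N^k\to0$ geometrically.

(i) If (1) has a strictly complementary solution, the whole sequence converges geometrically.

(ii) Otherwise $d\ge1$, and there are $\epsilon>0$ and $C_j>0$ such that

$$D^{1/2}(Ex^k-z^*)=\sum_{q=1}^d\frac{\eta_q}{L_q(k)}+O\Big(\frac1{L_d(k)\,\ell_d(k)^\epsilon}\Big), \tag{25}$$

$$x_j^k\sim C_j\prod_{q=1}^d\ell_q(k)^{-\langle w_j,\eta_q\rangle}\qquad(j\in T_1). \tag{26}$$

In particular, $k^2(G(x^k)-G^*)\to\frac12\|\eta_1\|^2>0$. The depth, the vectors $\eta_q$ and the exponents in (26) do not depend on $x^0$, $\beta$ or the fixed weights.

**Proof.** By Propositions 3 and 10, only (ii) remains. For $j\in T_1$, equations (16) and (18) give

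$$\log x_j^{k+1}-\log x_j^k=-\langle w_j,y^k\rangle+O(k^{-1-\alpha}). \tag{27}$$

Put $\xi_j(k)=h_jx_j^k$ and interpolate $\log\xi_j$ linearly between integers. On $[k,k+1]$ we have $\xi_j(t)-\xi_j(k)=O(k^{-2})$. So (18) and (27) give (21) with $q=1$. Lemma 11 and (18) yield (25), after decreasing $\epsilon$ so that $\epsilon\le\alpha$.

The remainder in (25) is summable, and $\sum_{i=k_0}^{k-1}1/L_q(i)-\ell_{q+1}(k)$ converges. Summing (27) therefore gives

$$\log x_j^k=\log C_j-\sum_{q=1}^d\langle w_j,\eta_q\rangle\,\ell_{q+1}(k)+o(1),$$

which is (26).

By (6) and (H), $\Delta_k=\frac12\|y^k\|^2(1+o(1))+O(\|x_N^k\|)$, and this gives the limit of $k^2\Delta_k$. Finally, the problems (14) involve only the data of (1). ■

**Example.** Every depth occurs, already for the classical EM algorithm. Take $m=2d$, $g_i(t)=t-\log t$, $b=0$ and no penalty. Number the columns of $A$ from $0$ to $d$. Let column $j$ begin with $j$ copies of the pair $(\frac32,\frac12)$, and let its remaining entries equal $1$.

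The unique solution is $(1,0,\dots,0)$, and $\gamma=0$, $D=I$, $h_j=2d$. Let $o_q$ be the unit vector with entries $1/\sqrt2$ and $-1/\sqrt2$ in positions $2q-1$ and $2q$. By induction,

$$T_q=\{q,\dots,d\},\qquad P_qw_j=\frac{o_q+\dots+o_j}{2\sqrt2\,d},\qquad \eta_q=2\sqrt2\,d\,o_q,\qquad B_q=\{q\}.$$

Taking the components of (25) along the vectors $o_q$ gives

$$x_1^k\sim\frac{4d}k,\qquad x_2^k\sim\frac{4d}{k\log k},\qquad\dots,\qquad x_d^k\sim\frac{4d}{L_d(k)}.$$

## 5 Concluding Remarks

Theorem 5 and Proposition 7 determine the worst-case eventual rate of De Pierro's method, up to the constants in (13), on a class containing all the problems covered by his theorem. Under (H), Theorem 12 gives the asymptotic behavior of each individual problem. Its degenerate case arises naturally: for exact data and no penalty, $\gamma=0$, so every pixel that vanishes in all solutions belongs to $T_1$.

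Two limitations remain. Under (A1)–(A3) alone, with several solutions, we prove convergence of $Ex^k$ and of the distance to $X^*$. We prove convergence of $x^k$ itself only under (H) or the additional hypotheses of Corollary 6. Also, we do not estimate the index $k_0$, so our results give no bound on the length of the initial phase.
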